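\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
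\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lap}{\partial\bar\partial}

\title{Dimension-Free Spectral Radius Bounds for Non-Hermitian Matrices via Complex Phase Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Theorems of Kadison--Singer type, such as the submatrix selection theorem of Cai, Xu and Xu, bound the spectral norm of a well-chosen matrix with no dimensional factor. We prove a theorem of this type for the spectral radius of non-Hermitian matrices, in which the quantities to be chosen are complex phases.
Given a target matrix $\bA$ and source matrices $\bB$ and $\bC$, let $\bX=\bA+\bB\bD\bC$, where $\bD$ is diagonal with independent uniform phases. We show that some outcome satisfies $\rho(\bX)\le C_0\,\rho(\mathbb{E}[\bX\otimes\overline{\bX}])^{1/2}$ for an absolute constant $C_0$.
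We then treat two special cases.
First, if the rows of a square matrix have Euclidean length at most $v$, then they can be multiplied by complex numbers of modulus one so that every eigenvalue has modulus at most $C_0v$, however large the spectral norm is. This is false for real signs, and for any bounded number of distinct phases.
Second, for $k\le d/2$, every zero-diagonal $d\times d$ matrix $\bA$ has a $k\times k$ principal submatrix whose rows can be rephased to give spectral radius at most $4C_0\sqrt{k}\,\|\bA\|_{\rm F}/d$.
The proof is existential. It minimizes a sum over paths built from the entries of a resolvent.
\end{abstract}

{\small\textbf{Mathematics Subject Classification:} 15A42, 15A60, 93D15}

\section{Introduction}

Many questions about matrices ask for a choice of columns, rows or signs that makes a spectral quantity small. A random choice usually loses a logarithm of the dimension. The method of interlacing polynomials \cite{MSS15} removes this loss, and Cai, Xu and Xu \cite{CXX} applied it to arbitrary square matrices by working with singular values. The long-time behavior of an iteration $x\mapsto\bX x$, however, is governed by the spectral radius $\rho(\bX)$, which can be far smaller than $\|\bX\|_2$ when $\bX$ is not normal. The eigenvalues are then complex, so they cannot interlace, and the expected characteristic polynomial may carry no information about them. In this paper we obtain dimension-free bounds for the spectral radius by a different method.

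\subsection{Generalized Phase Selection}

A \emph{phase matrix} is a diagonal matrix whose diagonal entries are complex numbers of modulus one. As in \cite{CXX}, the data consist of one target matrix and two source matrices. Here the $i$-th column of the first source is paired with the $i$-th row of the second, and each pair receives a phase.

\begin{problem}[Generalized Phase Selection]\label{pr:general}
Given $\bA\in\CC^{d\times d}$, $\bB=[\mathbf{b}_1,\ldots,\mathbf{b}_m]\in\CC^{d\times m}$ and $\bC=[\mathbf{c}_1,\ldots,\mathbf{c}_m]^{\rm T}\in\CC^{m\times d}$, find a phase matrix $\bD=\mathrm{diag}(z_1,\ldots,z_m)$ that minimizes
\[
\rho(\bA+\bB\bD\bC)=\rho\Big(\bA+\sum_{i=1}^m z_i\,\mathbf{b}_i\mathbf{c}_i^{\rm T}\Big).
\]
\end{problem}

Weaver's form of the Kadison--Singer problem \cite{Wea04} asks for real signs that make a sum of Hermitian rank-one matrices small. Problem \ref{pr:general} is a counterpart for arbitrary rank-one matrices. Two instances are of particular interest.

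\subsubsection{Row Phase Selection}

Take the target to be zero and the first source to be the identity, and rename the second source $\bA$.

\begin{problem}[Row Phase Selection]\label{pr:row}
Given $\bA\in\CC^{d\times d}$, find a phase matrix $\bD$ that minimizes $\rho(\bD\bA)$.
\end{problem}

All the matrices $\bD\bA$ have the same singular values, so the problem has no spectral norm version. If the rows of $\bA$ have length at most $v$, then Hadamard's inequality bounds the geometric mean of the moduli of the eigenvalues by $v$. The question is whether phases can bring the largest modulus down to the same scale.

\subsubsection{Principal Submatrix Selection}

Phases can also be combined with the selection problem of Bourgain and Tzafriri \cite{BT91}.

\begin{problem}[Principal Submatrix Selection with Phases]\label{pr:sub}
Given $\bA\in\CC^{d\times d}$ and $k\le d$, find a $k$-subset $S\subset\{1,\ldots,d\}$ and a phase matrix $\bD$ that minimize $\rho((\bD\bA)_{S,S})$.
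\end{problem}

\subsection{Contributions}

For independent uniform phases, the expected characteristic polynomial of $\bA+\bB\bD\bC$ is $\det[x\bI-\bA]$, whatever the sources are. We use a second moment operator in its place.

\begin{definition}\label{def:L}
Set $\bE_i:=\mathbf{b}_i\mathbf{c}_i^{\rm T}$. For $s>0$, define a linear map on $\CC^{d\times d}$ by
\[
\cL_s(\bY):=\bA\bY\bA^*+s\sum_{i=1}^m\bE_i\bY\bE_i^*.
\]
\end{definition}

If $\bX=\bA+\bB\bD\bC$ has independent uniform phases, then the matrix of $\cL_1$ is $\mathbb{E}[\bX\otimes\overline{\bX}]$. Throughout the paper we write
\[
C_0:=12000,\qquad C_1:=3.2\cdot10^7 .
\]
We have not tried to optimize these numbers. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\bA\in\CC^{d\times d}$, $\bB\in\CC^{d\times m}$ and $\bC\in\CC^{m\times d}$. For every $\varepsilon\in(0,1]$ there is a phase matrix $\bD$ such that
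\begin{equation}\label{eq:main-eps}
\rho(\bA+\bB\bD\bC)\le(1+\varepsilon)\,\rho(\cL_{C_1/\varepsilon})^{1/2}.
\end{equation}
In particular, there is a phase matrix $\bD$ such that
\begin{equation}\label{eq:main}
\rho(\bA+\bB\bD\bC)\le C_0\,\rho(\cL_1)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}
If $\bX_1,\bX_2,\ldots$ are independent copies of $\bX$, then $\mathbb{E}\|\bX_l\cdots\bX_1\|_{\rm F}^2=\mathrm{Tr}[\cL_1^l(\bI)]$. Thus $\rho(\cL_1)^{1/2}$ is the mean-square growth rate of the iteration that draws fresh phases at every step. By \eqref{eq:main}, one fixed choice of phases, reused at every step, achieves this rate up to an absolute factor. By \eqref{eq:main-eps}, almost all of that factor can be placed on the rank-one terms.
\end{remark}

\begin{remark}\label{re:variance}
For $\bA=\mathbf{0}$, Lemma \ref{le:positive} and \eqref{eq:main} give phases with
\[
\rho\Big(\sum_i z_i\bE_i\Big)\le C_0\min\Big\{\Big\|\sum_i\bE_i\bE_i^*\Big\|_2,\ \Big\|\sum_i\bE_i^*\bE_i\Big\|_2\Big\}^{1/2}.
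\]
Matrix concentration bounds for the spectral norm involve the larger of these two variances. For the spectral radius the smaller one suffices.
\end{remark}

The proof lets the phases range over the closed unit disc and minimizes a potential function. At every point where the potential is finite and some variable is interior, we find a complex line on which its Laplacian is negative. Hence the minimum is attained on the torus.

\subsubsection{Row Phase Selection}

Let $\bA\circ\overline{\bA}$ be the matrix with entries $|A_{ij}|^2$, and set
\[
\nu(\bA):=\rho(\bA\circ\overline{\bA})^{1/2}.
\]
This number is at most the largest row length of $\bA$, and also at most the largest column length.

\begin{theorem}\label{th:row}
Let $\bA\in\CC^{d\times d}$, and let $v$ be the largest Euclidean length of a row of $\bA$.
\begin{enumerate}
\item[{\rm (i)}] There is a phase matrix $\bD$ such that $\rho(\bD\bA)\le C_0\,\nu(\bA)$.
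\item[{\rm (ii)}] There is a phase matrix $\bD$ such that $\|(\bD\bA)^l\|_{\rm F}\le(C_0v)^{l-1}\|\bA\|_{\rm F}$ for all $l\ge1$.
\item[{\rm (iii)}] For every integer $q\ge\sqrt d$ there is a phase matrix $\bD$ such that $\bD^q=\bI$ and $\rho(\bD\bA)\le C_0v$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\bA$ is unitary, then $\rho(\bD\bA)=\nu(\bA)=v=1$ for every $\bD$. So the constant in \eqref{eq:main} and in Theorem \ref{th:row} cannot be less than $1$. If $\bA$ is the adjacency matrix of a directed graph, then {\rm (i)} reads $\rho(\bD\bA)\le C_0\sqrt{\rho(\bA)}$. This is square-root cancellation with one phase per vertex.
\end{remark}

The next proposition shows that real signs do not suffice, and neither do random phases. Its proof is in Appendix \ref{app:examples}.

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item[{\rm (i)}] For every $d$ there is a real positive definite $d\times d$ matrix $\bA$ with $v\le2$ such that $\rho(\bD\bA)\ge d^{1/(2q)}$ for every phase matrix $\bD$ with at most $q$ distinct diagonal entries.
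\item[{\rm (ii)}] For a sequence $d\to\infty$ there are $d\times d$ matrices $\bA$ with $v=1$ for which independent uniform phases give $\rho(\bD\bA)\ge\frac14\sqrt{\log d}$ with probability tending to one.
\end{enumerate}
\end{prop}

\subsubsection{Principal Submatrix Selection}

Our third theorem gives spectral radius versions of paving and of the Bourgain--Tzafriri theorem. Neither part assumes a bound on $\|\bA\|_2$.

\begin{theorem}\label{th:sub}
Let $\bA\in\CC^{d\times d}$ have zero diagonal, and set $\beta:=\|\bA\|_{\rm F}^2/d$.
\begin{enumerate}
\item[{\rm (i)}] For every positive integer $r$ there are a partition of $\{1,\ldots,d\}$ into at most $r$ sets and a phase matrix $\bD$ such that every part $S$ satisfies
\[
\rho((\bD\bA)_{S,S})\le C_0\sqrt{2/r}\;\nu(\bA).
\]
\item[{\rm (ii)}] For every positive integer $k\le d/2$ there are a $k$-subset $S$ and a phase matrix $\bD$ such that
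\[
\rho((\bD\bA)_{S,S})\le4C_0\sqrt{\beta k/d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We do not give an efficient algorithm, and we do not know whether $C_0$ can be replaced by $1$ in Theorem \ref{th:row} {\rm (i)}. The number of distinct phases needed for a bound $O(v)$ lies between the orders $\log d$ and $\sqrt d$.
\end{remark}

\subsection{Related Work}

\subsubsection{Selection Theorems for the Spectral Norm}

{\bf Submatrices:}
Bourgain and Tzafriri \cite{BT91} proved that a zero-diagonal contraction has a principal submatrix of size at least $c\varepsilon^2d$ and norm at most $\varepsilon$. Cai, Xu and Xu \cite[Theorem 1.4]{CXX} removed the condition on the diagonal by choosing rows and columns separately. For a real matrix with $\|\bA\|_2\le1$ and $k<d/(1+\beta)$, they found $k$-subsets $S,R$ with
\begin{equation}\label{eq:CXX}
\|\bA_{S,R}\|_2\le(1-\beta)\frac kd+2\sqrt{\Big(1-\frac kd\Big)\frac kd\,\beta}.
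\end{equation}

{\bf Signed sums:}
Building on \cite{MSS15}, Kyng, Luh and Song \cite{KLS20} showed that for any vectors $\mathbf{u}_i$ there are signs with $\|\sum_i\pm\mathbf{u}_i\mathbf{u}_i^*\|_2\le4\|\sum_i(\mathbf{u}_i\mathbf{u}_i^*)^2\|_2^{1/2}$. Algorithmic proofs of Weaver's statement that avoid interlacing were recently given by Ezeunala and Jiang \cite{EJ26}, Kathuria \cite{Kat26}, and Jadbabaie, Saberi and Sra \cite{JSS26}; see also \cite{Ban26}. They round a fractional signing while controlling a potential. The spectral potential of Guo, Fang and Lu \cite{GFL26} for vector balancing is of the same kind.

Our proof owes its general plan to this line of work: unrounded variables hold a reserve, weights grow near a constraint, and a trace estimate produces a direction of negative curvature. Discrepancy with unimodular coefficients was studied for vectors by Guillen and Kobzar \cite{GK26}.

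\subsubsection{The Spectral Radius}

{\bf Random models:}
The scale $\nu(\bA)$ is suggested by asymptotic results. For a Haar unitary $\bU$, and under regularity assumptions, the outer radius of the limiting spectrum of $\bU\bA$ is the limit of $\|\bA\|_{\rm F}/\sqrt d$ \cite{HL00,GKZ11}. For independent centered entries with comparable variances, the spectral radius approaches the square root of the Perron root of the variance matrix \cite{AEK21}. These models have of order $d^2$ random parameters, while Problem \ref{pr:row} has $d$. The Perron root of a matrix of squared Hardy norms is also the classical test for mean-square stability under multiplicative white noise \cite{LS02}. The hypothesis of Theorem \ref{th:abstract} below is modeled on that test.

{\bf More freedom:}
If all principal minors of $\bA$ are nonzero and $\bD$ may be any complex diagonal matrix, then $\bD\bA$ can have any spectrum \cite{Fri75}. This gives no control of the individual moduli $|D_{ii}|$. If the rows may be reordered, or rows and columns chosen separately, the problem becomes elementary and real signs suffice. The second moment idea of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22} then gives the bound $2\sqrt{\beta k/d}$, as we show in Appendix \ref{app:decoupled}. That argument averages over all minors and does not apply to Problems \ref{pr:row} and \ref{pr:sub}.

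{\bf Comparison with Theorems \ref{th:row} and \ref{th:sub}:}
Suppose that the rows and the columns of $\bA$ have length at most $v$, and write $\bA=\bU|\bA|$. Then $\rho(\bD\bA)\le\||\bA|^{1/2}\bD\bU|\bA|^{1/2}\|_2$. Applying \cite{KLS20} to the vectors $(|\bA|^{1/2}\mathbf{e}_i,\,|\bA|^{1/2}\bU^*\mathbf{e}_i)$ gives real signs with
\[
\rho(\bD\bA)\le8\sqrt{v\|\bA\|_2}\le8\,v\,d^{1/4}.
\]
By Proposition \ref{prop:examples} (i), the order $d^{1/4}$ is optimal for signs, so no improvement of the signing theorems can give Theorem \ref{th:row}. We know of no earlier bound $O(v)$ for phases. The term linear in $k/d$ in \eqref{eq:CXX} is unavoidable for the spectral norm, as the matrix with all entries $1/d$ shows. Theorem \ref{th:sub} (ii) concerns a smaller quantity and allows phases, and in return only the square-root term remains.

\section{Preliminaries}

\subsection{Notations}

We write $[m]:=\{1,\ldots,m\}$. The all-ones vector is $\one$, the all-ones matrix is $\bJ$, and the standard basis vectors are $\mathbf{e}_i$. The submatrix of $\bA$ with rows in $S$ and columns in $R$ is $\bA_{S,R}$. Inequalities between vectors are entrywise, and $\preceq$ is the positive semidefinite order. For a smooth function of a complex variable $\tau$, we write $\partial$ and $\bar\partial$ for the Wirtinger derivatives, so that $4\lap$ is the Laplacian.

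\subsection{Linear Algebra}

We use two standard facts about a matrix $\bW$ with nonnegative entries. If $\bW x\le\lambda x$ for a positive vector $x$, then $\rho(\bW)\le\lambda$. Also, $\rho(\bW_{S,S})\le\rho(\bW)$ for every $S$.

\begin{lemma}\label{le:positive}
For $s\ge1$ we have $\rho(\cL_s)\le s\,\rho(\cL_1)$. Moreover, $\rho(\cL_1)\le\min\{\|\cL_1(\bI)\|_2,\|\cL_1^*(\bI)\|_2\}$.
\end{lemma}

\begin{proof}
Let $\cL$ be a linear map that preserves positive semidefiniteness. For Hermitian $\bY$ we have $-\|\bY\|_2\bI\preceq\bY\preceq\|\bY\|_2\bI$, so Gelfand's formula gives $\rho(\cL)=\lim_l\|\cL^l(\bI)\|_2^{1/l}$. By induction, $\cL_s^l(\bI)\preceq s^l\cL_1^l(\bI)$ and $\cL^l(\bI)\preceq\|\cL(\bI)\|_2^l\,\bI$. We apply the second inequality to $\cL_1$ and to its adjoint, which has the same spectral radius.
\end{proof}

The next lemma supplies the direction of descent. It needs no bound on the inverse of $\bT$.

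\begin{lemma}\label{le:direction}
Let $\bT\in\CC^{n\times n}$ satisfy $\|\bT\|_2\le2$ and $T_{ii}=1$ for all $i$. Let $Q$ be a positive semidefinite Hermitian form on $\CC^n$ with trace at most $\gamma n$, where $\gamma>0$. Let $f:\CC^n\to\CC^n$ be a linear map with $\|\bT f(u)\|^2\le3Q(u)$ for all $u$. Then there is $u\ne0$ such that
\[
7Q(u)+\|f(u)\|^2\le104\gamma\|u\|^2.
\]
\end{lemma}

\begin{proof}
Choose a basis $u_1,\ldots,u_n$ that is orthonormal for the form $\|u\|^2+\|f(u)\|^2/(6\gamma)$. Let $\bU$ have columns $u_l$, and let $\bV$ have columns $f(u_l)/\sqrt{6\gamma}$. Then $\bU^*\bU+\bV^*\bV=\bI$, so both matrices are contractions. Hence
\[
\sum_lQ(u_l)\le\gamma n,\qquad\sum_l\|f(u_l)\|^2\le6\gamma n,\qquad\|\bT\bV\|_{\rm F}^2\le\frac{3\gamma n}{6\gamma}=\frac n2.
\]
The matrix $\bI-\bV\bV^*$ is positive semidefinite with trace $\|\bU\|_{\rm F}^2$. Therefore
\[
n\le\|\bT\|_{\rm F}^2=\|\bT\bV\|_{\rm F}^2+\mathrm{Tr}[\bT(\bI-\bV\bV^*)\bT^*]\le\frac n2+4\|\bU\|_{\rm F}^2,
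\]
and so $\sum_l\|u_l\|^2\ge n/8$. We obtain
\[
\sum_l\big(7Q(u_l)+\|f(u_l)\|^2\big)\le13\gamma n\le104\gamma\sum_l\|u_l\|^2 .
\]
One of the vectors $u_l$ has the required property.
\end{proof}

\subsection{An Algebra of Power Series}

For $\varepsilon\in(0,1]$, let $\cH=\cH_\varepsilon$ be the Hilbert space of power series $f=\sum_{l\ge0}f_lt^l$ with
\[
\|f\|^2:=\frac8\varepsilon\sum_{l\ge0}(1+\varepsilon l)^2|f_l|^2<\infty.
\]

\begin{lemma}\label{le:algebra}
For $f,g\in\cH$ we have $\sum_l|f_l|\le\frac12\|f\|$ and $\|fg\|\le\|f\|\|g\|$.
\end{lemma}

\begin{proof}
Put $\omega_l=1+\varepsilon l$. Since $\sum_l\omega_l^{-2}\le1+1/\varepsilon\le2/\varepsilon$, the first bound follows from the Cauchy--Schwarz inequality. Since $\omega_{a+b}\le\omega_a+\omega_b$, Young's convolution inequality gives $\|fg\|\le\|f\|\sum_l|g_l|+\|g\|\sum_l|f_l|\le\|f\|\|g\|$.
\end{proof}

Thus $\cH$ is a commutative Banach algebra with an identity, and evaluation at any $t$ with $|t|\le1$ is a homomorphism. For a matrix $\bM$ over $\cH$ we set $\|\bM\|^2:=\sum_{a,b}\|M_{ab}\|^2$. This is a submultiplicative Hilbert norm.

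\begin{lemma}\label{le:limit}
Let $\bX_n\to\bX$ in $\cH^{m\times m}$, where each $\bX_n$ is invertible and $\sup_n\|\bX_n^{-1}\|<\infty$. Then $\bX$ is invertible and $\bX_n^{-1}\to\bX^{-1}$.
\end{lemma}

\begin{proof}
Write $\bX=\bX_n(\bI-\bX_n^{-1}(\bX_n-\bX))$ and use the Neumann series.
\end{proof}

\section{Properties of the Potential Function $\Psi$}\label{sec:potential}

Throughout this section we fix $\bF\in\cH^{m\times m}$, a number $\eta>0$, and the constants
\[
\theta:=10^{-3},\qquad\alpha:=1/200.
\]
For $z\in\CC^m$ put $\bZ:=\mathrm{diag}(z)$. Whenever $\bI-\bZ\bF$ is invertible in $\cH^{m\times m}$, set
\[
\bM=\bM(z):=\bF(\bI-\bZ\bF)^{-1}.
\]
This matrix is holomorphic in $z$, and
\begin{equation}\label{eq:M}
(\bI-\bZ\bF)^{-1}=\bI+\bZ\bM,\qquad\frac{\partial M_{ab}}{\partial z_k}=M_{ak}M_{kb}.
\end{equation}
If $1+z_iM_{ii}$ is also invertible in $\cH$, define the \emph{loop} at $i$ by
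\[
\ell_i:=M_{ii}(1+z_iM_{ii})^{-1}.
\]
Then $(1+z_iM_{ii})^{-1}=1-z_i\ell_i$. By \eqref{eq:M} and the quotient rule,
\begin{equation}\label{eq:loop}
\frac{\partial\ell_i}{\partial z_i}=0,\qquad\frac{\partial\ell_i}{\partial z_k}=(1-z_i\ell_i)^2M_{ik}M_{ki}\quad(k\ne i).
\end{equation}

\begin{definition}
Let $z$ lie in the closed unit polydisc, and let $L=L(z):=\{i:|z_i|<1\}$. We call $z$ \emph{admissible} if $\bI-\bZ\bF$ is invertible and, for every $i\in L$, the loop $\ell_i$ is defined and $\|\ell_i\|<\theta$. For such $z$ and $i\in L$ we set
\[
s_i:=1-\frac{\|\ell_i\|^2}{\theta^2}\in(0,1],\qquad w_i:=\frac{e^{\alpha(1-|z_i|^2)}}{\theta^2s_i^2}.
\]
\end{definition}

\begin{definition}
For admissible $z$, add a source $0$ and a sink $\infty$ to $L$. The \emph{edges} are the pairs $(i,j)$ with $i\in L\cup\{0\}$, $j\in L\cup\{\infty\}$ and $i\ne j$. Put $I(0)=I(\infty):=[m]$, $I(i):=\{i\}$ for $i\in L$, and
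\[
K_{ij}:=\sum_{a\in I(i)}\sum_{b\in I(j)}\big(\|M_{ab}\|^2+\eta\big).
\]
A path is a sequence of consecutive edges and may revisit vertices. Its \emph{weight} is the product of $K$ over its edges and of $w$ over its interior vertices, counted with multiplicity. The potential is the total weight of the paths from $0$ to $\infty$:
\begin{equation}\label{eq:Psi}
\Psi(z):=K_{0\infty}+\sum_{p\ge1}\ \sum_{\substack{i_1,\ldots,i_p\in L\\ i_a\ne i_{a+1}}}K_{0i_1}w_{i_1}K_{i_1i_2}\cdots w_{i_p}K_{i_p\infty}.
\end{equation}
At all other points of the closed polydisc we set $\Psi(z):=\infty$.
\end{definition}

The first term of \eqref{eq:Psi} bounds $\|\bM\|^2$, and the remaining terms are a reserve held by the interior variables. Paths may not step from $i$ to $i$. The diagonal of $\bM$ is controlled by the factors $s_i^{-2}$ instead, and this is what will make Lemma \ref{le:direction} applicable.

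\begin{prop}\label{prop:compact}
For every finite $c$, the set $\{z:\Psi(z)\le c\}$ is compact.
\end{prop}

\begin{proof}
See Appendix \ref{app:compact}.
\end{proof}

For the rest of this section, fix $z$ with $\Psi(z)<\infty$ and $L\ne\emptyset$. Let $h_i$ be the total weight of the paths from $i$ to $\infty$, and let $g_j$ be the total weight of the paths from $0$ to $j$. These numbers are positive and finite. With the conventions $w_0=w_\infty=g_0=h_\infty=1$, we have
\begin{equation}\label{eq:gh}
h_i=\sum_jK_{ij}w_jh_j,\qquad g_j=\sum_ig_iw_iK_{ij},\qquad h_0=\Psi.
\end{equation}
Here and below, sums involving a pair $(i,j)$ run over edges. Define
\[
\varphi_{ij}:=g_iw_iK_{ij}w_jh_j,\qquad\pi_i:=g_iw_ih_i,\qquad P_{ij}:=\frac{\varphi_{ij}}{\pi_i}=\frac{K_{ij}w_jh_j}{h_i}.
\]
By \eqref{eq:gh}, $\varphi$ is a flow:
\begin{equation}\label{eq:flow}
\sum_j\varphi_{ij}=\pi_i\quad(i\in L\cup\{0\}),\qquad\sum_i\varphi_{ij}=\pi_j\quad(j\in L).
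\end{equation}
Give $\CC^L$ the norm $\|u\|_\pi^2:=\sum_{i\in L}\pi_i|u_i|^2$. Let $\bP$ be the $L\times L$ matrix with off-diagonal entries $P_{ij}$ and zero diagonal. By the Cauchy--Schwarz inequality and \eqref{eq:flow},
\begin{equation}\label{eq:contraction}
\|\bP u\|_\pi^2\le\sum_{i,j\in L}\varphi_{ij}|u_j|^2\le\|u\|_\pi^2.
\end{equation}

Now take $u\in\CC^L$, extended by zero to $[m]$, and consider the points $z+\tau u$ for small $\tau\in\CC$. They are admissible and have the same set $L$. Since \eqref{eq:Psi} converges and all $K_{0i}$ and $K_{i\infty}$ are positive, the zero-diagonal matrix $(K_{ij}w_j)_{i,j\in L}$ has spectral radius less than one at $z$, and hence near $z$. Solving the linear system \eqref{eq:gh} shows that every $h_i$, and so $\Psi$, is a smooth function of the coordinates in $L$.

All derivatives below are taken in $\tau$ at $\tau=0$. Define
\[
f_i(u):=\partial\log h_i,\qquad f(u):=(f_i(u))_{i\in L},
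\]
and
\[
Q_1(u):=\sum_{i,j}\varphi_{ij}\frac{\|\partial\bM_{I(i),I(j)}\|^2}{K_{ij}},\qquad Q_2(u):=\sum_{i\in L}\pi_i\frac{\|\partial\ell_i\|^2}{\theta^2s_i^2},
\]
\[
Q(u):=Q_1(u)+4Q_2(u)+\alpha^2\|u\|_\pi^2.
\]
Since $\partial=\sum_ku_k\,\partial/\partial z_k$, the map $f$ is complex linear and $Q$ is a positive semidefinite Hermitian form.

\begin{prop}\label{prop:laplace}
For every $u\in\CC^L$ we have
\begin{equation}\label{eq:laplace}
\lap\Psi\le-\alpha\|u\|_\pi^2+7Q(u)+\|f(u)\|_\pi^2
\end{equation}
and
\begin{equation}\label{eq:poisson}
\|(\bI-\bP)f(u)\|_\pi^2\le3Q(u).
\end{equation}
\end{prop}

\begin{proof}
See Appendix \ref{app:laplace}.
\end{proof}

The form $Q$ may have large eigenvalues, but its diagonal is uniformly small. This is the reason that the final bound is free of the dimension.

\begin{prop}\label{prop:diagonal}
For every $k\in L$ we have $Q(\mathbf{e}_k)\le(8\theta^2+\alpha^2)\pi_k$.
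\end{prop}

\begin{proof}
Let $u=\mathbf{e}_k$. By \eqref{eq:M} and Lemma \ref{le:algebra},
\[
Q_1(\mathbf{e}_k)\le\sum_{i,j}g_iw_i\,\|\bM_{I(i),\{k\}}\|^2\,\|\bM_{\{k\},I(j)}\|^2\,w_jh_j .
\]
By \eqref{eq:gh}, the edges with $i\ne k$ and $j\ne k$ contribute at most
\[
\Big(\sum_{i\ne k}g_iw_iK_{ik}\Big)\Big(\sum_{j\ne k}K_{kj}w_jh_j\Big)=g_kh_k=\frac{\pi_k}{w_k}\le\theta^2\pi_k.
\]
The edges with $i=k$ contribute at most $g_kw_k\|M_{kk}\|^2h_k=\|M_{kk}\|^2\pi_k$, and so do the edges with $j=k$. From $M_{kk}=\ell_k+z_k\ell_kM_{kk}$ we get $\|M_{kk}\|\le\theta/(1-\theta)$. Hence $Q_1(\mathbf{e}_k)\le3.01\,\theta^2\pi_k$.

By \eqref{eq:loop}, we have $\partial\ell_k=0$ and $\|\partial\ell_i\|^2\le(1+\theta)^4K_{ik}K_{ki}$ for $i\in L\setminus\{k\}$. The definitions of $P_{ij}$ and $w_i$ give
\[
\frac{K_{ik}K_{ki}}{\theta^2s_i^2}=\frac{P_{ik}P_{ki}}{\theta^2s_i^2\,w_iw_k}\le\theta^2P_{ik}P_{ki}\le\theta^2P_{ik}.
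\]
Using \eqref{eq:flow}, we obtain
\[
Q_2(\mathbf{e}_k)\le(1+\theta)^4\theta^2\sum_{i\in L\setminus\{k\}}\varphi_{ik}\le1.01\,\theta^2\pi_k .
\]
Since $3.01+4\cdot1.01<8$, the proposition follows.
\end{proof}

\section{Proof of Theorem \ref{th:main} Utilizing the Potential Function}

We first show that $\Psi$ can be decreased as long as one variable is interior.

\begin{lemma}\label{le:descent}
If $\Psi(z)<\infty$ and $L(z)\ne\emptyset$, then $z$ is not a minimizer of $\Psi$.
\end{lemma}

\begin{proof}
We work in the orthonormal basis $\mathbf{e}_k/\sqrt{\pi_k}$, $k\in L$. In this basis $\bT:=\bI-\bP$ has unit diagonal, and it has norm at most $2$ by \eqref{eq:contraction}. By Proposition \ref{prop:diagonal}, the trace of $Q$ is at most $\gamma|L|$, where $\gamma=8\theta^2+\alpha^2=33\cdot10^{-6}$. In view of \eqref{eq:poisson}, Lemma \ref{le:direction} applies. For the vector $u\ne0$ that it provides, \eqref{eq:laplace} gives
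\[
\lap\Psi\le(104\gamma-\alpha)\|u\|_\pi^2=(0.003432-0.005)\|u\|_\pi^2<0.
\]
So the smooth function $\tau\mapsto\Psi(z+\tau u)$ has no local minimum at $\tau=0$.
\end{proof}

This yields a selection theorem for matrices over $\cH$.

\begin{theorem}\label{th:abstract}
Let $\bF\in\cH^{m\times m}$, let $\bW:=(\|F_{ij}\|^2)_{i,j\in[m]}$, and assume that $\rho(\bW)\le\theta^2/4$. Then there is a phase matrix $\bD$ such that $\bI-\bD\bF$ is invertible in $\cH^{m\times m}$ and
\begin{equation}\label{eq:abstract}
\|\bF(\bI-\bD\bF)^{-1}\|^2\le\one^{\rm T}\bW(\bI-2\theta^{-2}\bW)^{-1}\one.
\end{equation}
\end{theorem}

\begin{proof}
Put $\bW_\eta:=\bW+\eta\bJ$, with $\eta>0$ so small that $\rho(2\theta^{-2}\bW_\eta)<1$. At $z=0$ we have $\bM=\bF$ and $\|\ell_i\|^2=W_{ii}\le\theta^2/4$. So $0$ is admissible, $s_i\ge3/4$, and $w_i\le\frac{16}9e^{\alpha}\theta^{-2}\le2\theta^{-2}$. Dropping the condition $i_a\ne i_{a+1}$ in \eqref{eq:Psi} gives
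\[
\Psi(0)\le\one^{\rm T}\bW_\eta(\bI-2\theta^{-2}\bW_\eta)^{-1}\one=:c_\eta<\infty.
\]
By Proposition \ref{prop:compact}, $\Psi$ has a minimizer $z^\eta$. By Lemma \ref{le:descent}, all its coordinates have modulus one. Moreover,
\[
\|\bM(z^\eta)\|^2\le\Psi(z^\eta)\le c_\eta.
\]
Let $\eta\to0$ along a sequence on which $z^\eta$ converges, and let $\bD$ be the phase matrix given by the limit. The inverses of $\bI-\mathrm{diag}(z^\eta)\bF$ are bounded by \eqref{eq:M}. Lemma \ref{le:limit} now shows that $\bI-\bD\bF$ is invertible and that \eqref{eq:abstract} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may discard the indices with $\mathbf{c}_i=0$. Put $s:=C_1/\varepsilon$, fix $r>\rho(\cL_s)^{1/2}$, and let $R:=(1+\varepsilon)r$. The series $\bY:=\sum_{l\ge0}r^{-2l}\cL_s^l(\bI)$ converges, and $\bY\succeq\bI$. With $x_i:=\mathbf{c}_i^{\rm T}\bY\overline{\mathbf{c}_i}>0$, it satisfies
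\begin{equation}\label{eq:lyap}
\bY=\bI+r^{-2}\bA\bY\bA^*+s\,r^{-2}\sum_jx_j\mathbf{b}_j\mathbf{b}_j^*.
\end{equation}
In particular $\bA\bY\bA^*\preceq r^2\bY$, so $\rho(\bA)\le r<R$. Iterating \eqref{eq:lyap} gives
\[
\bY\succeq s\sum_{l\ge0}r^{-2(l+1)}\sum_jx_j(\bA^l\mathbf{b}_j)(\bA^l\mathbf{b}_j)^*,
\]
and therefore
\begin{equation}\label{eq:x}
\sum_jx_j\sum_{l\ge0}r^{-2(l+1)}|\mathbf{c}_i^{\rm T}\bA^l\mathbf{b}_j|^2\le\frac{x_i}s\qquad(i\in[m]).
\end{equation}
Define
\[
\bF(t):=\sum_{l\ge0}\Big(\frac tR\Big)^{l+1}\bC\bA^l\bB=\frac tR\,\bC\Big(\bI-\frac tR\bA\Big)^{-1}\bB .
\]
Since $1+\varepsilon(l+1)\le(1+\varepsilon)^{l+1}$, inequality \eqref{eq:x} shows that $\bF\in\cH_\varepsilon^{m\times m}$ and
\[
\sum_j\|F_{ij}\|^2x_j\le\frac8{\varepsilon s}\,x_i=\frac{\theta^2}4\,x_i .
\]
Thus Theorem \ref{th:abstract} applies and gives a phase matrix $\bD$. Evaluating at $t$, we see that $\bI-\bD\bF(t)$ is invertible whenever $|t|\le1$. For these $t$, the Weinstein--Aronszajn identity gives
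\[
\det\Big[\bI-\frac tR(\bA+\bB\bD\bC)\Big]=\det\Big[\bI-\frac tR\bA\Big]\det[\bI-\bD\bF(t)]\ne0.
\]
Hence $\rho(\bA+\bB\bD\bC)<(1+\varepsilon)r$. The spectral radius attains its minimum over the compact set of phase matrices, so letting $r$ decrease to $\rho(\cL_s)^{1/2}$ proves \eqref{eq:main-eps}. For \eqref{eq:main}, take $\varepsilon=1$ and use Lemma \ref{le:positive} together with $2\sqrt{C_1}<C_0$.
\end{proof}

\section{Row Phases with Bounded Spectral Radius: Proof of Theorem \ref{th:row}}

\begin{proof}[Proof of Theorem \ref{th:row}]
(i) Apply \eqref{eq:main} with target $\mathbf{0}$ and sources $\bI$ and $\bA$. Then $\cL_1(\bY)$ is the diagonal part of $\bA\bY\bA^*$. This map takes its values in the diagonal matrices and acts on them as $\bA\circ\overline{\bA}$. Hence $\rho(\cL_1)=\nu(\bA)^2$.

(ii) We may assume that $v>0$. Take $\varepsilon=1$, $R:=C_0v$ and $\bF:=t\bA/R$. Since $\|t\|^2=32$ in $\cH_1$, we have $\bW=32R^{-2}\bA\circ\overline{\bA}$. Its row sums are at most $32/C_0^2<\theta^2/4$, so $(\bI-2\theta^{-2}\bW)^{-1}\one\le2\cdot\one$. Let $\bD$ be given by Theorem \ref{th:abstract}, and put $\bM:=\bF(\bI-\bD\bF)^{-1}$. Then $\bD\bM=\sum_{l\ge1}(t/R)^l(\bD\bA)^l$, and \eqref{eq:abstract} gives
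\begin{equation}\label{eq:powers}
\|\bM\|^2=8\sum_{l\ge1}(1+l)^2R^{-2l}\|(\bD\bA)^l\|_{\rm F}^2\le64R^{-2}\|\bA\|_{\rm F}^2.
\end{equation}
For $l\ge2$ we have $8(1+l)^2>64$, which yields the claim. For $l=1$ the claim is an equality.

(iii) Keep $\bD$ and $\bM$ from (ii). By Lemma \ref{le:algebra} and \eqref{eq:powers}, for $|t|\le1$,
\[
\|\bM(t)\|_2\le\|\bM\|\le8\sqrt d/C_0.
\]
Round each diagonal entry of $\bD$ to a nearest $q$-th root of unity, and call the result $\bD'$. Then $\|\bD'-\bD\|_2\le4/q\le4/\sqrt d$, so $\|(\bD'-\bD)\bM(t)\|_2<1$. Therefore
\[
\bI-\bD'\bF(t)=\big(\bI-(\bD'-\bD)\bM(t)\big)\big(\bI-\bD\bF(t)\big)
\]
is invertible for $|t|\le1$. This means that $\rho(\bD'\bA)<R$.
\end{proof}

\section{Submatrix with Bounded Spectral Radius: Proof of Theorem \ref{th:sub}}

By Theorem \ref{th:row} (i), it is enough to pave the nonnegative matrix $\bA\circ\overline{\bA}$. This is done by the classical minimal partition argument; see \cite{BHKW88}.

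\begin{lemma}\label{le:pave}
Let $\bW$ be a nonnegative square matrix with zero diagonal. For every positive integer $r$, its index set has a partition into at most $r$ sets $S$, each with $\rho(\bW_{S,S})\le2\rho(\bW)/r$.
\end{lemma}

\begin{proof}
Let $\lambda>\rho(\bW)$. The vectors $x:=(\lambda\bI-\bW)^{-1}\one$ and $y:=(\lambda\bI-\bW^{\rm T})^{-1}\one$ are positive, with $\bW x\le\lambda x$ and $\bW^{\rm T}y\le\lambda y$. Among the partitions into $r$ possibly empty sets, choose one that minimizes the sum of $y_iW_{ij}x_j$ over the pairs $i,j$ in a common part. Let $i$ lie in the part $S$. Moving $i$ to another part cannot decrease the sum, so
\[
\sum_{j\in S}(y_iW_{ij}x_j+y_jW_{ji}x_i)\le\frac1r\sum_j(y_iW_{ij}x_j+y_jW_{ji}x_i)\le\frac{2\lambda}r\,x_iy_i .
\]
Thus $\bW_{S,S}\,x_S\le(2\lambda/r)x_S$. There are finitely many partitions, so we may let $\lambda$ decrease to $\rho(\bW)$.
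\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sub}]
Put $\bW:=\bA\circ\overline{\bA}$.

(i) Apply Lemma \ref{le:pave} to $\bW$, and then apply Theorem \ref{th:row} (i) to each $\bA_{S,S}$.

(ii) Let $T$ be the set of rows of $\bA$ with squared length at most $2\beta$. Then $|T|\ge d/2\ge k$ and $\rho(\bW_{T,T})\le2\beta$. Apply Lemma \ref{le:pave} to $\bW_{T,T}$ with $r:=\lfloor|T|/k\rfloor\ge d/(4k)$. Some part has at least $k$ elements, and any $k$-subset $S$ of that part satisfies
\[
\nu(\bA_{S,S})^2=\rho(\bW_{S,S})\le4\beta/r\le16\beta k/d.
\]
Theorem \ref{th:row} (i) completes the proof.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:compact}}\label{app:compact}

\begin{proof}
Let $z^n\to z$ with $\Psi(z^n)\le c$. We must show that $\Psi(z)\le c$. Since $\|\bM(z^n)\|^2\le c$, equation \eqref{eq:M} and Lemma \ref{le:limit} show that $\bI-\bZ\bF$ is invertible and that $\bM(z^n)\to\bM(z)$.

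Let $i\in L(z)$. Then $i\in L(z^n)$ for large $n$. The inverses $1-z_i^n\ell_i(z^n)$ of $1+z_i^nM_{ii}(z^n)$ are bounded. By Lemma \ref{le:limit}, $\ell_i(z)$ is defined and equals $\lim_n\ell_i(z^n)$. The path $0\to i\to\infty$ gives $\eta^2w_i(z^n)\le c$, so $s_i(z^n)$ is bounded away from zero. Hence $\|\ell_i(z)\|<\theta$, and $z$ is admissible.

For large $n$, every path occurring in $\Psi(z)$ also occurs in $\Psi(z^n)$, and its weight at $z^n$ converges to its weight at $z$. All weights are nonnegative, so Fatou's lemma gives $\Psi(z)\le c$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:laplace}}\label{app:laplace}

\begin{proof}
If $\xi(\tau)$ is a holomorphic function with values in a Hilbert space, then
\begin{equation}\label{eq:holo}
\big|\partial\|\xi\|^2\big|\le\|\xi\|\,\|\partial\xi\|,\qquad\lap\|\xi\|^2=\|\partial\xi\|^2.
\end{equation}
The second derivative of $\xi$ does not appear. This is the step that requires complex phases.

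Applying \eqref{eq:holo} to $\bM_{I(i),I(j)}$, whose squared norm differs from $K_{ij}$ by a positive constant, gives
\begin{equation}\label{eq:dK}
|\partial\log K_{ij}|^2\le\frac{\|\partial\bM_{I(i),I(j)}\|^2}{K_{ij}},\qquad\lap\log K_{ij}\le\frac{\|\partial\bM_{I(i),I(j)}\|^2}{K_{ij}}.
\end{equation}
Applying it to $\ell_j$ for $j\in L$ gives $|\partial s_j|\le\|\partial\ell_j\|/\theta$ and $\lap s_j=-\|\partial\ell_j\|^2/\theta^2$. Up to a constant, $\log w_j$ equals $-\alpha|z_j|^2-2\log s_j$. Since $s_j\le1$, we obtain
\begin{equation}\label{eq:dw}
|\partial\log w_j|\le\alpha|u_j|+\frac{2\|\partial\ell_j\|}{\theta s_j},\qquad\lap\log w_j\le-\alpha|u_j|^2+\frac{4\|\partial\ell_j\|^2}{\theta^2s_j^2}.
\end{equation}
Put $a_{ij}:=\partial\log(K_{ij}w_j)$. We sum \eqref{eq:dK} and \eqref{eq:dw} against $\varphi_{ij}$, using \eqref{eq:flow} and the inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$. The result is
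\begin{equation}\label{eq:sums}
\sum_{i,j}\varphi_{ij}|a_{ij}|^2\le3Q(u),\qquad\sum_{i,j}\varphi_{ij}\,\lap\log(K_{ij}w_j)\le-\alpha\|u\|_\pi^2+Q(u).
\end{equation}

Write $f_i=f_i(u)$, so that $f_\infty=0$. For $i\in L\cup\{0\}$, differentiating the logarithm of the first equation in \eqref{eq:gh} gives
\begin{align}
f_i&=\sum_jP_{ij}(a_{ij}+f_j),\label{eq:first}\\
\lap\log h_i&=\sum_jP_{ij}\Big(\lap\log(K_{ij}w_j)+\lap\log h_j+|a_{ij}+f_j|^2\Big)-|f_i|^2.\label{eq:second}
\end{align}
By \eqref{eq:first}, the $i$-th entry of $(\bI-\bP)f(u)$ is $\sum_jP_{ij}a_{ij}$. Its squared modulus is at most $\sum_jP_{ij}|a_{ij}|^2$, so \eqref{eq:poisson} follows from \eqref{eq:sums}.

Now multiply \eqref{eq:second} by $\pi_i$ and sum over $i\in L\cup\{0\}$. By \eqref{eq:flow}, the terms $\lap\log h_j$ with $j\in L$ cancel. Since $\pi_0=h_0=\Psi$ and $\lap\Psi=\Psi(\lap\log h_0+|f_0|^2)$, we are left with
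\[
\lap\Psi=\sum_{i,j}\varphi_{ij}\,\lap\log(K_{ij}w_j)+\sum_{i,j}\varphi_{ij}|a_{ij}+f_j|^2-\|f(u)\|_\pi^2.
\]
By \eqref{eq:flow} and \eqref{eq:sums}, the middle sum is at most $6Q(u)+2\|f(u)\|_\pi^2$. Together with the second bound in \eqref{eq:sums}, this proves \eqref{eq:laplace}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:examples}}\label{app:examples}

\begin{proof}
(i) Let $\bA:=\bI+\bJ/\sqrt d$. Each row has squared length $2+2/\sqrt d\le4$. Let $V$ be the span of the indicator vectors of the level sets of the diagonal of $\bD$. Then $\dim V\le q$ and $\one\in V$, so $V$ is invariant under both $\bD$ and $\bA$. On $V$, the matrix $\bD$ is unitary and $\bA$ has determinant $1+\sqrt d$. Hence $\rho(\bD\bA)\ge(1+\sqrt d)^{1/q}\ge d^{1/(2q)}$.

(ii) Let $d=b\cdot9^b$, and let $\bA$ be the direct sum of $9^b$ copies of the $b\times b$ matrix $\bJ/\sqrt b$. The spectral radius of a block of $\bD\bA$ is $|\sum_iz_i|/\sqrt b$, where the sum runs over that block. With probability $3^{-b}$, all the phases of a given block have real part at least $1/2$. So with probability at least $1-\exp(-3^b)$ we have $\rho(\bD\bA)\ge\sqrt b/2$. Finally, $\log d\le4b$.
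\end{proof}

\subsection{Rows and Columns Chosen Separately}\label{app:decoupled}

We prove the elementary bound quoted in the introduction.

\begin{prop}
Let $\bA\in\CC^{d\times d}$, $\beta:=\|\bA\|_{\rm F}^2/d$ and $k\in[d]$. There are distinct rows $i_1,\ldots,i_k$, distinct columns $j_1,\ldots,j_k$ and signs $\sigma_1,\ldots,\sigma_k$ such that $\bT:=(\sigma_aA_{i_aj_b})_{a,b\in[k]}$ satisfies $\rho(\bT)\le2\sqrt{\beta k/d}$.
\end{prop}

\begin{proof}
Assume that $\beta>0$, and choose the two tuples and the signs independently and uniformly. Let $e_l$ denote the sum of the principal $l\times l$ minors. The orthogonality of products of signs, the Cauchy--Binet formula and Maclaurin's inequality give
\[
\mathbb{E}|e_l(\bT)|^2=\binom kl\binom dl^{-2}e_l(\bA^*\bA)\le\binom kl\binom dl^{-1}\beta^l\le(\beta k/d)^l.
\]
With $R:=2\sqrt{\beta k/d}$ we get $\mathbb{E}\sum_{l=1}^k|e_l(\bT)|R^{-l}<1$. For an outcome where this sum is less than one, $\det[x\bI-\bT]$ has no zero with $|x|\ge R$.
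\end{proof}

\end{document}
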